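# Route Expansion in Cache-Assisted D2D Networks: A Continuous Kneser–Poulsen Inequality for Diffusing Helpers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of mobility on device-to-device (D2D) caching is usually studied by speeding up all users together. A user, however, controls only its own motion. This paper asks which changes to one user's route improve its data offloading ratio, whatever the file size and cache placement. The helpers form a Poisson process and move independently according to a spring model, which includes static helpers, Brownian motion with pauses, isotropic stable flights, and Ornstein–Uhlenbeck motion around a home. The route is chosen without observing the helpers. We prove that if the route is deformed continuously so that no two of its points move closer, the amount of delivered data decreases in the convex order. Hence the exact offloading ratio cannot decrease. This extends Csikós's theorem on unions of balls to random paths, and shows that the expected volume of a Wiener sausage is monotone under continuous expansions of its drift. The main tool is a gradient formula in terms of an auxiliary random walk. It yields conditions under which one user gains from moving faster and, with a reflection argument, the best route under a speed limit. Two examples show that moving faster can hurt on a closed loop or among helpers with constant velocities.

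## I. Introduction

In a cache-assisted D2D network, a user collects pieces of a requested file from nearby devices, and the base station (BS) supplies what is missing at a deadline. The expected fraction obtained without the BS is the data offloading ratio. In a spatially homogeneous network, the expected time in contact with helpers does not depend on how the user moves. Mobility therefore matters only through the fluctuations of this time.

Wang, Zhang, Song and Letaief [1] used this observation to study speed. They modeled pairwise contacts by independent alternating renewal processes and approximated the communication duration by a beta variable. They showed that the approximate offloading ratio grows when all speeds are multiplied by a common factor.

A common factor amounts to changing the unit of time. It does not tell a single user whether to walk faster, take wider turns, or spread out a trip while everyone else moves as before. Such a change affects all of the user's links at once, so it has to be studied in a model with positions. We keep the performance metric of [1], place the users in space, and ask: *does a user who spreads out its route always offload at least as much data?*

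### A. Related Works

Mobility-aware cache placement was developed in [1], [2] for given contact statistics. For Poisson helpers, Krishnan and Dhillon [3] found numerically that coverage improves with the displacement of the requester. Jarray and Giovanidis [4] studied the loss caused by short contacts.

Moving targets among Poisson particles have been studied in probability. The Pascal principle [5], [6] says that staying put maximizes the probability of meeting no particle. Peres and Sousi [7] proved it for Brownian particles, by showing that adding a drift cannot reduce the expected volume of the Wiener sausage. Rearrangement inequalities for Lévy processes followed in [8]. Peres, Sousi and Stauffer [9] proved that staying put also maximizes the probability of never losing contact. In our terms, these statements concern the two ends of the distribution of the communication duration, and they compare a moving user with a static one. The offloading ratio depends on the whole distribution, and our question compares two moving users.

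For static helpers, the question is related to the Kneser–Poulsen problem. Csikós [10] proved that the volume of a union of balls cannot decrease under a continuous expansion of the centers. Bezdek and Connelly [11] removed the continuity assumption in the plane. Aishwarya and Li [12] recovered both results from inequalities for Gaussian convolutions. Treeby and Wang [13] applied a Kneser–Poulsen inequality to show that straight paths are optimal in an escape problem. These theorems cannot be applied path by path to a moving helper, because an expansion of the user's route need not be an expansion when seen from the helper.

### B. Contributions

The first three results below assume Poisson helpers with spring mobility (Definition 1) and a route that is independent of the helpers. They hold for every file size, cache placement, and nonincreasing rate function with bounded range.

- We express the gradient of a supermodular functional of the helper's distances to the route as a sum of nonnegative pairwise attractions (Lemma 3).
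- We prove that every continuous expansion of the route decreases the delivered data in the convex order (Proposition 1). This is the main result. It implies monotonicity under dilations, a criterion for monotonicity in speed, and an inequality for the Wiener sausage (Propositions 2 and 3).
- We remove the continuity requirement when the expanded route lies on a line. This solves the route selection problem under a speed limit (Proposition 4).
- We show that faster motion can be harmful when the route is not expanded, or when the helpers have constant velocities (Proposition 5).

Several standard ideas enter the proofs. The gradient formula adapts the random walk representation of Brydges, Fröhlich and Spencer [14], and takes the place of the derivative formula in [10]. Replacing helpers one at a time follows [9]. Section V uses two-point symmetrization [15], the Fortuin–Kasteleyn expansion [16], and polygon flips [17]. All the steps needed here are proved below.

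### C. Organization

Section II describes the model. Section III reduces the problem to one helper and gives the gradient formula. Section IV treats expansions, and Section V treats route selection. Section VI gives the two counterexamples, and Section VII concludes. The longer proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. Mobility Model

Users move in $\mathbb R^d$ with $d\ge2$, the plane being the main case. A request is made at time $0$ and has deadline $\tau_0$. The requester follows a *route*, which is a right-continuous function $\gamma:[0,\tau_0]\to\mathbb R^d$. Random routes that are independent of the helpers are handled by conditioning.

The helpers start from a homogeneous Poisson process and carry independent, identically distributed marks. A mark consists of a *type* and a right-continuous displacement process $\xi$ with $\xi(0)=0$. Helper $j$ is at $X_j(t)=X_j(0)+\xi_j(t)$ at time $t$.

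**Definition 1.** A *spring density* on $(\mathbb R^d)^m$ is a function

$$w(x)=C\exp\Big(-\frac12\sum_{k<l}c_{kl}|x_k-x_l|^2\Big),\tag{1}$$

where $c_{kl}=c_{lk}\ge0$, the pairs with $c_{kl}>0$ form a connected graph, and $\int w\,dx_2\cdots dx_m=1$. It defines a probability law for the differences $x_k-x_1$.

A process $\xi$ is a *spring process* if, for all $t_1<\dots<t_n$, the law of $(\xi(t_k)-\xi(t_1))_{k\le n}$ is a weak limit of laws of $(x_k-x_1)_{k\le n}$ under spring densities with $m\ge n$.

Except in Proposition 5(b), we assume that $\xi$ is a spring process conditionally on the type.

**Lemma 1.** *The following are spring processes:*

1. *$\xi(t)=B(T(t))$, where $B$ is standard Brownian motion and $T$ is deterministic, nondecreasing and right-continuous with $T(0)=0$;*
2. *$\xi(t)=U(t)-U(0)$, where $U$ is a stationary isotropic Ornstein–Uhlenbeck process.*

The proof is in Appendix A.

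*Remark.* A random clock $T$ independent of $B$ can be made part of the type. The model thus covers static helpers, Brownian helpers with different diffusivities and pauses, and isotropic stable flights. The second case describes a helper that wanders around its home. These behaviors may be mixed in one network.

### B. Caching and File Transmission Model

There is a finite library $\mathcal F$ of files of size $F$. The cache content of a helper is determined by its type, which may include any independent randomization. The helpers that cache file $f$ then form a Poisson process, whose intensity we denote by $\lambda_f$.

A link of length $u$ has rate $r(u)$, where $r:[0,\infty)\to[0,\infty)$ is nonincreasing and $r(u)=0$ for $u\ge R$. The requester downloads from one helper at a time and uses the best available link. As in [1], interference and handover times are ignored. The amount of file $f$ that can be delivered by the deadline is

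$$D_f(\gamma)=\int_0^{\tau_0}H_f(t)\,dt,\qquad H_f(t)=\sup_{j\text{ caches }f}r\big(|X_j(t)-\gamma(t)|\big),\tag{2}$$

where an empty supremum is zero. For the *fixed rate* $r=r_0\mathbf 1_{[0,R)}$, the variable $D_f/r_0$ is the communication duration of [1].

### C. Performance Metric

The requester caches the files in $\mathcal F_0\subseteq\mathcal F$ and asks for file $f$ with probability $\alpha_f$. Its data offloading ratio is

$$\mathcal R(\gamma)=\sum_{f\in\mathcal F_0}\alpha_f+\sum_{f\notin\mathcal F_0}\alpha_f\,\mathbb E\min\big(D_f(\gamma)/F,\,1\big).\tag{3}$$

At every fixed time the helpers caching $f$ form a Poisson process of intensity $\lambda_f$. Hence $\mathbb ED_f(\gamma)$ does not depend on $\gamma$. We compare routes through the convex order [18].

**Definition 2.** A route $\gamma'$ *dominates* $\gamma$ if

$$\mathbb E\,\phi(D_f(\gamma'))\le\mathbb E\,\phi(D_f(\gamma))$$

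for every file $f$ and every convex $\phi:\mathbb R\to\mathbb R$.

Taking $\phi(u)=-\min(u/F,1)$ shows that domination implies $\mathcal R(\gamma')\ge\mathcal R(\gamma)$ for every file size.

## III. Theoretical Analysis of the Delivered Data

We first reduce domination to an inequality for one helper observed at finitely many times. We then compute the gradient of the resulting functional.

### A. Reduction to One Helper

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.

**Definition 3.** A *test function* is a Lipschitz function $\Phi:[0,r(0)]^n\to\mathbb R$ with $\Phi(0)=0$ that is supermodular:

$$\Phi(h\vee h')+\Phi(h\wedge h')\ge\Phi(h)+\Phi(h').$$

Given a test function, a spring process $\xi$, times $t_1<\dots<t_n$, and a configuration $p=(p_1,\dots,p_n)\in(\mathbb R^d)^n$, let

$$J(p)=\mathbb E\int_{\mathbb R^d}\Phi\Big(\big(r(|x+\xi(t_k)-p_k|)\big)_{k\le n}\Big)\,dx.\tag{4}$$

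**Lemma 2.** *If $J(\gamma'(t_1),\dots,\gamma'(t_n))\le J(\gamma(t_1),\dots,\gamma(t_n))$ for all test functions, spring processes and times, then $\gamma'$ dominates $\gamma$.*

The proof is in Appendix B.

By continuity of translations in $L^1$, the bounded function

$$\omega(z)=\int\big|r(|x+z|)-r(|x|)\big|\,dx\tag{5}$$

tends to zero as $z\to0$. The inner integral in (4) is therefore a bounded continuous function of the vectors $\xi(t_k)-\xi(t_1)-p_k$. It follows that $J$ is continuous in $p$ and passes to the weak limits in Definition 1. So it suffices to prove inequalities between values of $J$ when

$$J(p)=\int_{(\mathbb R^d)^m}\Phi\Big(\big(r(|x_k-p_k|)\big)_{k\le n}\Big)\,w(x)\,dx\tag{6}$$

for a spring density $w$. This form also shows that $J$ is invariant under isometries of $\mathbb R^d$.

### B. Gradient Analysis

Put $\rho_k=|x_k-p_k|^2/2$ for $k\le n$, and $M=R^2/2$. A *smooth profile* is a smooth function $\Psi$ on $[0,\infty)^n$, bounded together with each of its derivatives, such that:

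- $\partial_k\partial_l\Psi\ge0$ for $k\ne l$;
- $\partial_k\Psi(\rho)=0$ whenever $\rho_k\ge M$;
- $\Psi(\rho)=0$ whenever all $\rho_k\ge M$.

The smooth counterpart of (6) is $I(p)=\int\Psi(\rho)w(x)\,dx$.

Let $Y$ be the continuous-time Markov chain on $\{1,\dots,m\}$ that jumps from $k$ to $l$ at rate $c_{kl}$. Write $\mathbb E_l$ for expectation when $Y_0=l$. Let $L_s\in[0,\infty)^n$ be the vector of times spent at $1,\dots,n$ up to time $s$.

**Lemma 3.** *For every smooth profile and every $k\le n$,*

$$\nabla_{p_k}I(p)=\sum_{l\le n,\ l\ne k}W_{kl}(p)\,(p_l-p_k),\tag{7}$$

*where*

$$W_{kl}(p)=\int w(x)\int_0^\infty\mathbb E_l\big[\mathbf 1\{Y_s=k\}\,\partial_k\partial_l\Psi(\rho+L_s)\big]\,ds\,dx.\tag{8}$$

*The weights are finite, continuous in $p$, and satisfy $W_{kl}=W_{lk}\ge0$.*

The proof is in Appendix C.

*Remark.* The chain $Y$ moves among the observation times, rather than in space. Its occupation times are added to the halved squared distances between the helper and the route. By (7) and the symmetry of the weights, every differentiable motion $p(\theta)$ satisfies

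$$\frac{d}{d\theta}I(p(\theta))=-\frac12\sum_{k<l}W_{kl}(p(\theta))\,\frac{d}{d\theta}|p_k(\theta)-p_l(\theta)|^2.\tag{9}$$

## IV. Effect of Route Expansion

### A. Effect of Expansion on One Helper

**Definition 4.** A route $\gamma_1$ is a *continuous expansion* of $\gamma_0$ if there are functions $\gamma_s:[0,\tau_0]\to\mathbb R^d$, $0<s<1$, such that on $0\le s\le1$:

- $s\mapsto\gamma_s(t)$ is continuous for each $t$;
- $s\mapsto|\gamma_s(t)-\gamma_s(t')|$ is nondecreasing for all $t,t'$.

Continuous expansions of finite configurations are defined in the same way.

**Lemma 4.** *If $p'$ is a continuous expansion of $p$, then $J(p')\le J(p)$.*

For smooth profiles and smooth motions this follows from (9). Appendix D removes both smoothness assumptions.

*Remark.* The sign condition in (1) cannot be dropped from Lemma 4. Suppose that $m=n$ and that $w$ has the form (1) and is normalized, but $c_{12}<0$. Put $p_3=\dots=p_n=0$, take unit vectors $p_1,p_2$, and open the angle between them. This continuous expansion strictly increases $w(p)$. For $\Phi(h)=\prod_kh_k$ and $r=\mathbf 1_{[0,R)}$, the ratio $J(p)/R^{dn}$ tends to a positive constant times $w(p)$ as $R\to0$. Thus the conclusion fails for small $R$.

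### B. Effect of Expansion on the Data Offloading Ratio

**Proposition 1.** *Let the helpers be Poisson with spring mobility. If $\gamma_1$ is a continuous expansion of $\gamma_0$, then $\gamma_1$ dominates $\gamma_0$. In particular,*

$$\mathcal R(\gamma_1)\ge\mathcal R(\gamma_0)$$

*for every file size, request distribution, cache placement and rate function allowed in Section II.*

*Proof.* Sampling the routes at any finite set of times gives a continuous expansion of configurations. Apply Lemmas 4 and 2. ∎

*Remark.* Domination also controls both ends of the distribution. Taking $\phi(u)=(1-u/\varepsilon)_+$ and letting $\varepsilon\to0$ shows that $\Pr[D_f=0]$ does not increase. The reflected choice shows the same for $\Pr[D_f=\tau_0r(0)]$. An expansion thus makes neither extreme more likely, while leaving the mean unchanged.

### C. Effect of the Requester's Speed

**Proposition 2.** *For Poisson helpers with spring mobility, the offloading ratio is nondecreasing in $\mu$ in each of the following cases.*

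1. *The route is $\mu\gamma(t)$, $\mu\ge0$, for an arbitrary route $\gamma$.*
2. *The route is $\gamma(\mu t)$, $\mu\ge0$, where $\gamma$ is a Brownian motion or an isotropic stable process, started at $0$ and independent of the helpers.*
3. *The route is $\gamma(\mu t)$, $0\le\mu\le\mu_1$, where $\gamma$ is continuously differentiable and*

$$\big\langle\gamma(t)-\gamma(s),\ t\dot\gamma(t)-s\dot\gamma(s)\big\rangle\ge0\qquad(0\le s,t\le\mu_1\tau_0).\tag{10}$$

*Proof.* In case 1, increasing $\mu$ is a continuous expansion. In case 2, $\gamma(\mu\,\cdot)$ has the law of $\mu^{1/\beta}\gamma$, where $\beta\in(0,2]$ is the stability index, so case 1 applies after conditioning on $\gamma$. In case 3, for $\mu>0$, the derivative of $|\gamma(\mu t)-\gamma(\mu s)|^2$ in $\mu$ is $2/\mu$ times the left side of (10) evaluated at $\mu t,\mu s$. Increasing $\mu$ is therefore a continuous expansion. ∎

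Case 3 includes uniform motion on a line. It also includes uniform motion on a circle, provided that at most half a lap is completed before the deadline.

The next consequence does not refer to caching. Let $\mathcal B(z,R)$ be the open ball of radius $R$ around $z$. For a standard Brownian motion $B$ and a continuous function $\gamma$, put

$$V(\gamma)=\mathbb E\operatorname{vol}\bigcup_{0\le t\le\tau_0}\mathcal B\big(B(t)+\gamma(t),R\big).$$

**Proposition 3.** *If $\gamma_0,\gamma_1$ are continuous and $\gamma_1$ is a continuous expansion of $\gamma_0$, then $V(\gamma_1)\ge V(\gamma_0)$. In particular, $V(\mu\gamma)$ is nondecreasing in $\mu\ge0$.*

*Proof.* In Lemma 4 take $\xi=-B$, $r=\mathbf 1_{[0,R)}$, and the supermodular function $\Phi(h)=-\max_kh_k$. Then $-J$ is the expected volume of the union of the balls at the sampled times. Along dyadic grids these unions increase to the whole sausage, since the balls are open and their centers move continuously. Monotone convergence finishes the proof. ∎

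*Remark.* The inequality $V(\gamma)\ge V(0)$ is due to Peres and Sousi [7], who also allow discontinuous drifts. With $\xi=0$ and the same $\Phi$ and $r$, Lemma 4 is Csikós's theorem [10] for congruent balls.

## V. Route Selection

### A. Problem Formulation

A user with top speed $v$ faces the problem

$$\max_\gamma\ \mathcal R(\gamma)\qquad\text{subject to}\quad|\gamma(t)-\gamma(s)|\le v|t-s|\ \text{ for all }s,t.\tag{11}$$

The straight route at full speed has the largest possible distances. However, Proposition 1 requires a continuous expansion within $\mathbb R^d$, and a feasible route may cross itself. We handle such routes with a second operation.

### B. Folding and Straightening

Fix a closed half-space, and let $\sigma$ be the reflection in its boundary. The *fold* $p^+$ of a configuration $p$ is obtained by replacing each $p_k$ outside the half-space with $\sigma p_k$.

**Lemma 5.** *Every fold satisfies $J(p^+)\ge J(p)$.*

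The proof is in Appendix E. Reversed folds and continuous expansions together give the following comparison.

**Lemma 6.** *If $p'_1,\dots,p'_n$ lie on a line and $|p_k-p_l|\le|p'_k-p'_l|$ for all $k,l$, then $J(p')\le J(p)$.*

The proof is in Appendix F.

### C. Optimal Route

**Proposition 4.** *Let the helpers be Poisson with spring mobility. If $\gamma'$ takes values in a line and*

$$|\gamma(t)-\gamma(s)|\le|\gamma'(t)-\gamma'(s)|\qquad\text{for all }s,t,$$

*then $\gamma'$ dominates $\gamma$. In particular, straight motion at speed $v$ solves (11), and staying put is a worst feasible route.*

*Proof.* The first claim follows from Lemmas 6 and 2. Apply it with $\gamma'(t)=vt\,e$, for a unit vector $e$, to solve (11). The last claim is case 1 of Proposition 2. ∎

*Remark.* The optimal route does not depend on the cache placement. In a joint design, one can therefore fix the straight route first and optimize the placement afterwards, without loss.

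## VI. Examples in Which Speed Hurts

In this section $d=2$, the rate is fixed with $r_0,R>0$, and there is one file. It is cached by helpers of intensity $\lambda>0$ but not by the requester.

**Proposition 5.**

*(a) Let the helpers be static, and let the requester move uniformly on a circle. Completing one and a half laps by the deadline is never better than completing one lap, and is strictly worse for some file size.*

*(b) Let each helper move at constant speed $v>0$ in its own fixed, uniformly random direction. For every sufficiently large $\tau_0$, there is a file size for which straight motion at speed $v$ is strictly worse than staying put.*

The proof is in Appendix G.

*Remark.* In (a), the extra speed gives uneven weight to the two halves of the circle. In (b), the requester keeps pace with a few helpers, which produces rare and very long contacts. So speed alone cannot replace expansion in Proposition 1, and isotropy alone cannot replace the spring assumption.

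## VII. Conclusions

Among Poisson helpers with spring mobility, a continuous expansion of a user's route never lowers its exact data offloading ratio. The comparison holds in the convex order, so it applies to all file sizes and cache placements at once. It gives sufficient conditions for one user to benefit from moving faster and, combined with folding, identifies an optimal route under a speed limit.

We have not proved the comparison for arbitrary expansions without a continuous deformation. In the plane, this would be the analogue for moving helpers of the theorem in [11]. Proposition 4 settles it only when the expanded route lies on a line. Routes that react to observed contacts are also outside our results.

## Appendix

### A. Proof of Lemma 1

In case 1, take $m=n$ and $c_{k,k+1}=1/(T(t_{k+1})-T(t_k)+\varepsilon)$, with all other coefficients zero. Then let $\varepsilon\to0$.

In case 2, rescale so that each coordinate of $U(t)$ has variance one. Let $a_k\in(0,1)$ be the correlation between times $t_k$ and $t_{k+1}$, and set $a_0=a_n=0$. The density of $(U(t_k))_{k\le n}$ is proportional to $e^{-Q/2}$, where

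$$\begin{aligned}Q&=|u_1|^2+\sum_{k<n}\frac{|u_{k+1}-a_ku_k|^2}{1-a_k^2}\\&=\sum_{k<n}\frac{a_k}{1-a_k^2}|u_{k+1}-u_k|^2+\sum_{k\le n}\Big(\frac1{1+a_{k-1}}-\frac{a_k}{1+a_k}\Big)|u_k|^2.\end{aligned}$$

All coefficients are positive, since $1/(1+a_{k-1})>1/2>a_k/(1+a_k)$. Substituting $u_k=x_k-x_{n+1}$ gives a spring density with $m=n+1$. ∎

### B. Proof of Lemma 2

Fix a file with $\lambda_f>0$ and a convex function $\phi$. Put $t_k=k\tau_0/n$ and

$$D^{(n)}(\gamma)=\frac{\tau_0}{n}\sum_{k=1}^nH_f(t_k).$$

Each helper caching $f$ has a rate vector $(r(|X_j(t_k)-\gamma(t_k)|))_{k\le n}$. The nonzero rate vectors form a Poisson process with an intensity measure $\nu_\gamma$ of total mass at most $K=n\lambda_f\operatorname{vol}\mathcal B(0,R)$. Add an atom at zero to bring the mass to $K$, and divide by $K$ to obtain a probability measure $\bar\nu_\gamma$.

Test functions vanish at zero. Averaging the hypothesis over the types that cache $f$ therefore gives

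$$\int\Phi\,d\bar\nu_{\gamma'}\le\int\Phi\,d\bar\nu_\gamma\qquad\text{for every test function }\Phi.\tag{12}$$

The variable $D^{(n)}(\gamma)$ has the law of $\frac{\tau_0}n\sum_k\max_{j\le N}h^j_k$. Here $N$ is Poisson with mean $K$, and the $h^j$ are independent samples from $\bar\nu_\gamma$, independent of $N$. The same description holds for $\gamma'$.

Condition on $N$, and change the law of the $h^j$ from $\bar\nu_\gamma$ to $\bar\nu_{\gamma'}$ one at a time. At each step, condition also on the other vectors, and let $b\ge0$ be their coordinatewise maximum. The function

$$\Phi(h)=\phi\Big(\frac{\tau_0}n\sum_k\max(b_k,h_k)\Big)-\phi\Big(\frac{\tau_0}n\sum_kb_k\Big)$$

is a test function, because a convex function of a sum of nondecreasing functions of separate coordinates is supermodular. By (12), no step increases the expectation. Hence

$$\mathbb E\,\phi(D^{(n)}(\gamma'))\le\mathbb E\,\phi(D^{(n)}(\gamma)).\tag{13}$$

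Let $t^{(n)}$ be the first grid point at or after $t$. Bounding the difference of two suprema by the sum of the individual differences, and using (5), we get

$$\mathbb E|D^{(n)}(\gamma)-D_f(\gamma)|\le\lambda_f\int_0^{\tau_0}\mathbb E\,\omega\big(\xi(t^{(n)})-\xi(t)-\gamma(t^{(n)})+\gamma(t)\big)\,dt,$$

where $\xi$ is the displacement of a helper caching $f$. The right side tends to zero by right-continuity and bounded convergence, and likewise for $\gamma'$. Since $\phi$ is Lipschitz on $[0,\tau_0r(0)]$, we may pass to the limit in (13). ∎

### C. Proof of Lemma 3

Fix $k\le n$ and put $\psi=\partial_k\Psi$. We use the convention $\partial_l=0$ for $l>n$. The generator of $Y$ is $(\mathcal Gu)_l=\sum_jc_{lj}(u_j-u_l)$. For $1\le l\le m$, define

$$u_l(\rho)=\mathbb E_l\int_0^\infty\mathbf 1\{Y_s=k\}\,\psi(\rho+L_s)\,ds.$$

The integrand and its derivatives in $\rho$ vanish unless $Y_s=k$ and the time already spent at $k$ is below $M$. Such times $s$ have total length at most $M$. Thus $u_l$ is smooth and bounded with bounded derivatives, and it can be differentiated under the integral. It also vanishes for $\rho_k\ge M$.

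The Markov property at a small time $\varepsilon$ gives

$$\begin{aligned}u_l(\rho)&=\mathbb E_l\int_0^\varepsilon\mathbf 1\{Y_s=k\}\psi(\rho+L_s)\,ds+\mathbb E_l\,u_{Y_\varepsilon}(\rho+L_\varepsilon)\\&=u_l(\rho)+\varepsilon\big[\mathbf 1\{l=k\}\psi+\partial_lu_l+(\mathcal Gu)_l\big](\rho)+o(\varepsilon).\end{aligned}$$

Therefore

$$\partial_lu_l+(\mathcal Gu)_l=-\mathbf 1\{l=k\}\,\psi.\tag{14}$$

Multiply (14) by $x_l-p_k$ and sum over $l$. Since $\mathcal G$ is symmetric and annihilates constants,

$$(p_k-x_k)\psi=\sum_l(x_l-p_k)\,\partial_lu_l+\sum_lu_l\,(\mathcal Gx)_l.\tag{15}$$

The integral of the left side against $w$ is $\nabla_{p_k}I(p)$.

By (1), $\nabla_{x_l}w=(\mathcal Gx)_l\,w$. Integration by parts in $x_l$ gives

$$\int u_l(\rho)\,(\mathcal Gx)_l\,w\,dx=\begin{cases}-\displaystyle\int(x_l-p_l)\,\partial_lu_l(\rho)\,w\,dx,&l\le n,\\[2mm]0,&l>n.\end{cases}$$

There are no boundary terms. Indeed, the integrands vanish outside $|x_k-p_k|\le R$, and on this set $w$ has Gaussian decay in the other variables, because the spring graph is connected.

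Integrating (15), the terms containing $x_l$ cancel, and we obtain

$$\nabla_{p_k}I(p)=\sum_{l\le n}(p_l-p_k)\int\partial_lu_l(\rho)\,w\,dx.$$

The term $l=k$ is zero, and the other coefficients are those in (8). They are nonnegative because $\partial_k\partial_l\Psi\ge0$. They are finite and continuous in $p$ by dominated convergence.

Finally, the jump rates are symmetric, so reversing a path of $Y$ preserves both its probability density and its occupation times. Hence

$$\Pr\nolimits_l[Y_s=k,\ L_s\in\cdot\,]=\Pr\nolimits_k[Y_s=l,\ L_s\in\cdot\,],$$

which gives $W_{kl}=W_{lk}$. ∎

### D. Proof of Lemma 4

*Step 1: smoothing.* We may assume (6). Put

$$\Psi_0(\rho)=\Phi\big(r(\sqrt{2\rho_1}),\dots,r(\sqrt{2\rho_n})\big).$$

A nonincreasing function exchanges maxima and minima, so $\Psi_0$ is supermodular. Let $Z$ have a smooth density supported in $[1,2]^n$. Then $\Psi_\varepsilon(\rho)=\mathbb E\Psi_0(\rho+\varepsilon Z)$ is a smooth profile.

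Since $r$ has at most countably many discontinuities, $\Psi_\varepsilon(\rho)\to\Psi_0(\rho)$ for almost every $x$. All these functions are bounded by $\|\Phi\|_\infty\sum_k\mathbf 1\{\rho_k\le M\}$, which is integrable against $w$. It therefore suffices to prove the lemma for $I$ with a fixed smooth profile.

*Step 2: aligning two configurations.* Let $q$ and $q'$ be an earlier and a later configuration of the expansion. Set

$$g_{kl}=|q'_k-q'_l|^2-|q_k-q_l|^2\ge0,\qquad g=\sum_{k<l}g_{kl}.$$

Translate both configurations to have centroid zero, and let $P,P'$ be the $n\times d$ matrices with rows $q_k,q'_k$. By polar decomposition, we may apply an orthogonal map to $q'$ so that $P^{\mathsf T}P'$ is symmetric and positive semidefinite. These changes preserve $I$ and all distances.

Put $\Delta=P'-P$ and $\Sigma=P'+P$. We claim the following bound of Powers–Størmer type [19]:

$$\|\Delta\|_{\rm op}^2\le g.\tag{16}$$

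Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the vectors with sum zero. Then

$$\tfrac12(\Delta\Sigma^{\mathsf T}+\Sigma\Delta^{\mathsf T})=P'P'^{\mathsf T}-PP^{\mathsf T}=-\tfrac12\,\Pi\,(g_{kl})\,\Pi.$$

The squared Frobenius norm of the right side is at most $g^2/2$. That of the left side equals

$$\tfrac12\operatorname{tr}(\Delta^{\mathsf T}\Delta\,\Sigma^{\mathsf T}\Sigma)+\tfrac12\operatorname{tr}\big((\Sigma^{\mathsf T}\Delta)^2\big).$$

The matrix $\Sigma^{\mathsf T}\Delta=P'^{\mathsf T}P'-P^{\mathsf T}P$ is symmetric, so the second term is nonnegative. Also $\Sigma^{\mathsf T}\Sigma=\Delta^{\mathsf T}\Delta+4P^{\mathsf T}P'$, so the first term is at least $\frac12\operatorname{tr}((\Delta^{\mathsf T}\Delta)^2)\ge\frac12\|\Delta\|_{\rm op}^4$. This proves (16).

*Step 3: summing small changes.* Let $\delta_k$ be the rows of $\Delta$. By (16), $|\delta_k|^2\le g$ and $|\delta_k-\delta_l|^2\le2g$. Along the segment $q^\theta=q+\theta\delta$,

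$$\frac d{d\theta}|q^\theta_k-q^\theta_l|^2=g_{kl}+(2\theta-1)|\delta_k-\delta_l|^2.$$

Integrate (9) over $0\le\theta\le1$. The terms containing $g_{kl}$ are nonpositive, and $\int_0^1(2\theta-1)\,d\theta=0$. Hence

$$I(q')-I(q)\le g\sum_{k<l}\sup_\theta|W_{kl}(q^\theta)-W_{kl}(q)|.$$

All these configurations lie in one compact set, on which the weights are uniformly continuous. So for every $\eta>0$, we have $I(q')-I(q)\le\eta g$ once $g$ is small enough, uniformly along the expansion.

Divide the expansion into finitely many such pieces. Their values of $g$ add up to the total increase of the squared distances, and thus

$$I(p')-I(p)\le\eta\sum_{k<l}\big(|p'_k-p'_l|^2-|p_k-p_l|^2\big).$$

Let $\eta\to0$. ∎

### E. Proof of Lemma 5

Assume (6). Write $x_k=\sigma^{\epsilon_k}y_k$, with $y_k$ in the half-space and $\epsilon_k\in\{0,1\}$. It suffices to compare the sums over $\epsilon$ for fixed $y$.

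Since $|y_k-y_l|\le|y_k-\sigma y_l|$, the factor of $w$ belonging to the pair $k,l$ has the form

$$a_{kl}+b_{kl}\mathbf 1\{\epsilon_k=\epsilon_l\},\qquad a_{kl},b_{kl}\ge0.$$

Expanding the product writes $w$ as a nonnegative combination of indicators that $\epsilon$ is constant on each block of some partition of $\{1,\dots,m\}$. The coefficients do not depend on $p$. Fix one such partition. The sum then runs over one free binary choice per block.

For the configuration $p$, the two choices in a block give two vectors $h,h'$ of rates, indexed by the members $k\le n$ of that block. Folding $p_k$ leaves the unordered pair

$$\{r(|y_k-p_k|),\ r(|\sigma y_k-p_k|)\}$$

unchanged, and after folding the larger value occurs at $\epsilon_k=0$. So the two vectors for $p^+$ are $h\vee h'$ and $h\wedge h'$.

By supermodularity, replacing $h,h'$ with these vectors cannot decrease the sum, whatever the rates in the other blocks. Make this replacement in each block in turn. ∎

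### F. Proof of Lemma 6

The claim is trivial if all $p'_k$ coincide. Otherwise, list the distinct points of $p'$ in their order along the line. Indices with the same $p'_k$ have the same $p_k$, so this gives a corresponding list of points of $p$.

If two consecutive points of $p'$ are $\ell$ apart, their counterparts in $p$ are at most $\ell$ apart. Insert between these counterparts a point at distance $\ell/2$ from both, which is possible because $d\ge2$. We obtain a polygonal chain with positive edge lengths.

Every chain $z=(z_1,\dots,z_N)$ with these edge lengths defines a configuration, by discarding the inserted vertices and restoring the original indices. So $J$ is a continuous function of the chain. The fully straight chain defines a configuration congruent to $p'$.

The chains with $z_1=0$ and $J(z)\le J(p)$ form a nonempty compact set. Choose one that maximizes $|z_N-z_1|$. We show that it is fully straight, which proves the lemma.

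*The chain is collinear.* Otherwise its convex hull has at least three extreme points, so some extreme point $z_k$ differs from both $z_1$ and $z_N$. Take a supporting hyperplane that meets the hull only at $z_k$, and reflect $z_{k+1},\dots,z_N$ in it. The new chain has the same edge lengths, and its fold is $z$. By Lemma 5, its value of $J$ is at most $J(z)$. Its end-to-end distance is strictly larger, since $z_1$ and $z_N$ were strictly on the same side of the hyperplane. This is a contradiction.

*The chain never turns back.* Identify its line with the first coordinate axis, oriented so that $z_N\ge z_1$. If the sequence is not increasing, choose $i<j$ to maximize $h=z_i-z_j>0$. By maximality,

$$z_k\le z_i\ \ (k\le i),\qquad z_j\le z_k\le z_i\ \ (i\le k\le j),\qquad z_k\ge z_j\ \ (k\ge j).$$

Let $e_\theta=-e_1\cos\theta+e_2\sin\theta$ for $0\le\theta\le\pi$, where $e_1,e_2$ are the first two coordinate vectors. Define

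$$z_k(\theta)=\begin{cases}z_ke_1,&k\le i,\\ z_ie_1+(z_i-z_k)e_\theta,&i\le k\le j,\\ (z_i+z_k-z_j)e_1+he_\theta,&k\ge j.\end{cases}$$

Each of the three parts moves rigidly, so the edge lengths are preserved. For two vertices in different parts, the later one minus the earlier one is $ue_1+u'e_\theta$ with constants $u,u'\ge0$. Its squared length $u^2+u'^2-2uu'\cos\theta$ is nondecreasing in $\theta$.

The motion is thus a continuous expansion, and $J$ does not increase by Lemma 4. At $\theta=\pi$ the end-to-end distance has grown by $2h$, which is again a contradiction. ∎

### G. Proof of Proposition 5

A bounded nonnegative variable $D$ satisfies

$$\mathbb ED^2=2\int_0^\infty\big(\mathbb ED-\mathbb E\min(D,F)\big)\,dF.$$

All routes give the same mean. So a route with strictly larger variance has a strictly smaller offloading ratio for some $F$.

(a) Start at the rightmost point of the circle and move counterclockwise. Let $C_1,C_2$ be the fractions of the upper and lower half-circles that are within range of a helper. One lap delivers $D=r_0\tau_0(C_1+C_2)/2$. One and a half laps deliver

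$$D'=\frac{r_0\tau_0}3(2C_1+C_2)=D+\frac{r_0\tau_0}6(C_1-C_2).$$

The pair $(C_1,C_2)$ is exchangeable, so $\mathbb E[D'\mid D]=D$. Jensen's inequality gives the first claim.

With positive probability, a helper above the circle covers a small arc at its top while no helper reaches the lower half. Hence $\Pr[C_1\ne C_2]>0$, and $\operatorname{Var}D'>\operatorname{Var}D$.

(b) Let $a(s)$ be the area of the intersection of two discs of radius $R$ whose centers are $s$ apart. For a requester with constant velocity $b$, put

$$A(u)=\mathbb E\,a\big(u|vE-b|\big),$$

where $E$ is a uniformly random unit vector. The number of helpers in range at one or both of two times $u$ apart is Poisson with mean $\lambda(2\pi R^2-A(u))$. Therefore

$$\operatorname{Var}D=2r_0^2e^{-2\lambda\pi R^2}\int_0^{\tau_0}(\tau_0-u)\big(e^{\lambda A(u)}-1\big)\,du.$$

If $b=0$, then $A(u)=0$ for $u\ge2R/v$, and the variance is $O(\tau_0)$.

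If $|b|=v$ and $u\ge R/v$, the angle between $E$ and $b$ is at most $R/(vu)$ with probability $R/(\pi vu)$. On this event $u|vE-b|\le R$, so $A(u)\ge a(R)R/(\pi vu)$. The variance is then at least a positive constant times $\tau_0\log\tau_0$ for large $\tau_0$, and it eventually exceeds the variance for $b=0$. ∎
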